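# Finite-Sample Selective Risk Control via Direct Empirical Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to screen candidates is to take the lowest score cutoff whose average held-out loss meets a target, and to apply it to every future candidate. We study the selective discovery risk (SDR) of this rule, which is the false discovery rate (FDR) under binary loss. Its known guarantees for general test sizes are asymptotic. We prove that adding one to the held-out error count controls the FDR in finite samples, for every score and all sample sizes, under exchangeability alone. No smaller constant works at all levels. For graded losses and $n$ calibration observations, every adjustment of order $o(\sqrt n)$ fails, but randomly rounding the losses restores the guarantee. We then determine the exact power cost of validity. At a regular risk–power curve, every valid cutoff computed from calibration data loses $(C^*-o(1))/n$ in the local minimax sense, for an explicit $C^*$. A leave-one-out rule attains this constant and is valid in finite samples for every bounded loss. Under binary loss, conformal selection has a strictly larger constant, even with an unlimited test batch.

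## 1 Introduction

A screening model is usually deployed with a cutoff. The cutoff is tuned once on labeled data, and later candidates are accepted or rejected as they arrive. The user wants the average loss among accepted candidates to be at most $q$ in expectation.

Conformal selection (Jin and Candès, 2023) and SCoRE (Bai and Jin, 2026) give this guarantee in finite samples, but their decisions depend on the whole test batch. Wang et al. (2026a) ask whether held-out losses can be used directly, without $p$-values or $e$-values. Their procedure, uncertainty-normalized empirical calibration (UNEC), is fast and performs well. Its SDR guarantee is asymptotic, however, and its optimality theory is first order and confined to binary loss. They leave finite-sample control and power theory for general losses open.

The difficulty is that the selective risk is a ratio. Its numerator and denominator are estimated from the same sample, and it need not be monotone in the cutoff. Searching over cutoffs would seem to create a bias of order $n^{-1/2}$.

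We show that this bias does occur for graded losses, but not for binary losses. With adjustment $\delta=1$, UNEC as published controls the FDR under exchangeability (Theorem 1). The proof uses a new supermartingale: the false discovery proportion of a randomly thinned selection set. Rounding extends the result to all bounded losses, and Theorem 2 shows that neither the adjustment nor the rounding can simply be dropped. We then construct a second valid rule (Theorem 3) whose power loss is optimal, including the constant (Theorems 4 and 5).

## 2 Background and Related Work

**Problem setup.** We observe calibration data $(X_i,Y_i)_{i\le n}$ and the covariates of test data $(X_{n+j},Y_{n+j})_{j\le m}$. A score $Z=Z(X)$ is fitted on separate data and treated as fixed. One example is the UNEC score $\{\hat\mu(X)-c\}/\hat\sigma(X)$. Each observation has a loss $L=\ell(X,Y)\in[0,1]$ and is desirable if $Y\in\mathcal R_1$. A target threshold or interval that is observed for every calibration and test observation can be included in $X$.

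A *calibration-only rule* chooses a region $\widehat T$ from the calibration data and independent randomness, and selects $j$ when $Z_{n+j}\in\widehat T$. Define

$$
\bar L(T)=\frac{\sum_jL_{n+j}\mathbb 1\{Z_{n+j}\in T\}}{1\vee\sum_j\mathbb 1\{Z_{n+j}\in T\}},\qquad \mathrm{SDR}=\mathbb E\,\bar L(\widehat T).
$$

Power is the expected fraction of desirable test observations that are selected, with $0/0=0$.

For i.i.d. data, let $Q(T)=\mathbb E[L\mid Z\in T]$, with $Q(T)=0$ for null regions. Let $H(T)=\mathbb P(Z\in T\mid Y\in\mathcal R_1)$ and $\gamma=\mathbb P(Y\in\mathcal R_1)$. Conditioning on $\widehat T$ and on the relevant indicators gives

$$
\mathrm{SDR}=\mathbb E\big[Q(\widehat T)\,\mathbb 1\{\text{some }j\text{ is selected}\}\big],\qquad
\mathrm{Power}=\{1-(1-\gamma)^m\}\,\mathbb EH(\widehat T).\tag{1}
$$

Hence $\sup_m\mathrm{SDR}=\mathbb EQ(\widehat T)$.

**Conformal selection.** Jin and Candès (2023) apply the Benjamini–Hochberg procedure to conformal $p$-values. Bai and Jin (2026) treat bounded losses through $e$-values. Both estimate the selection probability from the test batch. Backward martingale proofs of FDR control go back to Storey et al. (2004), and were developed for count ratios by Barber and Candès (2015) and Mary and Roquain (2022). In those proofs the number of selections appears in both the estimated and the true error proportion, and cancels. For a calibration-only rule it does not cancel.

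**Empirical calibration.** Qin et al. (2025) and Wang et al. (2026a) prove asymptotic control for the rule studied here. The former recommend $\delta\in\{0.5,1\}$ on the basis of simulations. For a related calibration-only rule, Solomon et al. (2026) prove a finite-sample guarantee for a single test observation and an asymptotic one for general $m$.

Wang et al. (2026b) use $\delta=1$ and state a bound on a different quantity, $\mathbb P(L=1\mid\text{selected})$. That bound needs further assumptions: if $L$ is independent of $Z$ with mean $p\in(q,1)$ and $n\ge1/q$, this probability equals $p$.

**Risk control.** Learn then Test (Angelopoulos et al., 2025) certifies cutoffs with high probability, typically at a margin of order $n^{-1/2}$. Angelopoulos (2026) bounds non-monotone risks up to a stability term. Our second rule borrows two ideas: leave-one-out risk accounting (Angelopoulos, 2026; Bai and Ramdas, 2026), and a worst case over one unseen observation (Bai and Jin, 2026). Rounding bounded variables to Bernoulli variables is a standard device, used for example by Agrawal and Goyal (2012).

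## 3 Rounded and Leave-One-Out Empirical Calibration

Fix $q\in(0,1)$. UNEC with adjustment $\delta\ge0$ selects the test observations with $Z_{n+j}\ge\widehat Z$, where

$$
\widehat Z=\min\Big\{z\in\{Z_1,\dots,Z_n\}:\ \delta+\sum_{i\le n}L_i\mathbb 1\{Z_i\ge z\}\le q\sum_{i\le n}\mathbb 1\{Z_i\ge z\}\Big\},\tag{2}
$$

and $\min\emptyset=\infty$.

> **Algorithm 1: Rounded UNEC**
>
> 1. Given the data, draw $B_i\sim\mathrm{Bernoulli}(L_i)$ independently for $i\le n$.
> 2. Compute $\widehat Z$ from (2), with $B_i$ in place of $L_i$ and $\delta=1$.
> 3. Select each test observation with $Z_{n+j}\ge\widehat Z$.

The cost is $O(n\log n+m)$. For binary loss, step 1 changes nothing and the algorithm is deterministic.

**Leave-one-out calibration.** A fixed adjustment leaves a risk bias of order $1/n$. The second rule estimates and removes this bias. Ties in the scores are broken by independent uniform variables.

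Given a finite set $\mathcal D$ of pairs $(Z,L)$, sort it by decreasing score and put

$$
\xi_i=L_{(i)}-q,\qquad W_k=\sum_{i\le k}\xi_i,\qquad k(y)=\max\big(\{0\}\cup\{k:W_k\le y\}\big).
$$

Let $T(y)=\{z:z>Z_{(k(y)+1)}\}$, where $Z_{(|\mathcal D|+1)}=-\infty$. Let $\hat v(y)=\sum_{i\le k(y)}\xi_i^2/(1\vee k(y))$. With $M=n^{1/3}$, define an adjustment and a measure on regions by

$$
\hat\delta(\mathcal D)=\frac1{2M}\int_{-M}^{M}W_{k(y)}\,dy+k(0)\,\frac{\hat v(M)-\hat v(-M)}{2M},\tag{3}
$$

$$
w_{\mathcal D}(\cdot)=\frac1{2M}\int_{-M-\hat\delta(\mathcal D)}^{M-\hat\delta(\mathcal D)}\frac{\mathbb 1\{T(y)\in\cdot\}}{k(y)+2}\,dy .
$$

For $|\mathcal D|=n$, let $\mathcal D_{-i}$ omit observation $i$, and set

$$
a_i(\mathcal D)=w_{\mathcal D_{-i}}(\{T:Z_i\in T\}),\qquad \Psi(\mathcal D)=\sum_iL_i\,a_i(\mathcal D).
$$

> **Algorithm 2: Leave-one-out empirical calibration**
>
> 1. Let $\mathcal D$ be the calibration set. For each $i$, compute $c_i=q\big/\big[q\vee\sup_{(z,l)}\Psi(\mathcal D_{-i}\cup\{(z,l)\})\big]$, where $z$ ranges over new scores and $l$ over $[0,1]$.
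> 2. Form the measure $\nu(dT)=\sum_ic_i\mathbb 1\{Z_i\in T\}\,w_{\mathcal D_{-i}}(dT)$, with total mass $|\nu|$.
> 3. Draw $\widehat T$ from $\nu/(1\vee|\nu|)$, taking $\widehat T=\emptyset$ with any remaining probability.
> 4. Select each test observation with $Z_{n+j}\in\widehat T$.

Algorithm 1 is the practical procedure. Algorithm 2 is more expensive, and serves to show that the optimal constant is attainable with exact validity.

## 4 Theoretical Guarantees

### 4.1 Finite-sample risk control

**Theorem 1** (*Finite-sample SDR control*). Suppose that $(Z_i,L_i)_{i\le n+m}$ are exchangeable and $L_i\in[0,1]$. For all $n,m\ge1$ and $q\in(0,1)$, Algorithm 1 satisfies

$$\mathrm{SDR}\le q.$$

In particular, under binary loss, UNEC with $\delta=1$ controls the FDR.

The bound also holds for the more liberal rule that selects $j$ whenever some $z\le Z_{n+j}$ satisfies

$$
\frac{1+\sum_{i\le n}B_i\mathbb 1\{Z_i\ge z\}}{1+\sum_{i\le n}\mathbb 1\{Z_i\ge z\}}\le q.\tag{4}
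$$

The score may have ties and may rank candidates badly. The theorem also covers a fixed library of which a random subset is assayed. Criterion (4) is the one used by Solomon et al. (2026), in the case where the loss does not depend on the cutoff.

**Corollary 1** (*Streams*). For i.i.d. data, Algorithm 1 satisfies $\mathbb EQ(\widehat T)\le q$. On an infinite test stream, its SDR is at most $q$ at every finite random time determined by $\widehat T$ and the selection indicators.

Thus the calibrated classifier has expected population precision at least $1-q$ under binary loss. Screening may also stop early once a quota of selections is filled.

**Theorem 2** (*Sharpness*). Consider rule (2) without rounding, on i.i.d. data with law $P$.

(a) For each $\delta\in(0,1)$, with $P$ ranging over laws with binary loss,

$$\liminf_{q\downarrow0}\ \sup_{n,m,P}\frac{\mathrm{SDR}}q\ge\frac1\delta .$$

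(b) For each $q\in(0,1)$ and each sequence of adjustments $\delta_n=o(\sqrt n)$, with $P$ ranging over laws with $L\in[0,1]$,

$$\liminf_{n\to\infty}\sqrt n\Big(\sup_{m,P}\mathrm{SDR}-q\Big)\ge\Phi(-1)\sqrt{q(1-q)/2},$$

where $\Phi$ is the standard normal distribution function.

In both counterexamples the score orders the conditional mean loss correctly.

**Theorem 3** (*Validity of leave-one-out calibration*). Under the assumptions of Theorem 1, Algorithm 2 satisfies $\mathrm{SDR}\le q$ for all $n,m\ge1$.

### 4.2 Power optimality for general losses

Now let the data be i.i.d. with law $P$, with $\gamma>0$ and a continuous score distribution. Let $F(z)=\mathbb P(Z\ge z)$, so that $U=F(Z)$ is uniform. We identify a cutoff with its selection probability $t$, and write $Q(t)$ and $H(t)$ for the risk and power of $\{U\le t\}$. The empty region is $t=0$.

**Assumption 1** (*Regular risk–power curve*).

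1. There is $\beta\in(0,1)$ with $Q(\beta)=q$ and $Q>q$ on $(\beta,1]$. The functions $Q$ and $H$ are twice continuously differentiable near $\beta$, and $Q'(\beta)>0$.
2. Let $\lambda=H'(\beta)/Q'(\beta)$ and $D(t)=H(\beta)-H(t)+\lambda\{Q(t)-q\}$ for $t\in[0,1]$. Then $D''(\beta)>0$, and $\inf_{|t-\beta|\ge\epsilon}D(t)>0$ for every $\epsilon>0$.

The second condition says that the risk–power curve lies strictly below its tangent at the oracle cutoff $\beta$. Some such condition is needed. If $D$ were negative anywhere, randomizing between two cutoffs would beat the oracle; see Nie and Wu (2023) for this effect in multiple testing.

In view of (1), we measure the power lost by a cutoff $\hat t$ through

$$
\mathrm{Reg}(\hat t)=H(\beta)-\mathbb EH(\hat t)=\mathbb ED(\hat t)+\lambda\{q-\mathbb EQ(\hat t)\}.\tag{5}
$$

The first term on the right is the cost of variability, and the second is the cost of unused risk budget. Put

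$$
\sigma^2=\operatorname{Var}(L\mid U\le\beta),\qquad C^*=\frac{D''(\beta)\,\sigma^2}{2\beta\,Q'(\beta)^2}.
$$

We have $C^*>0$, since $\sigma^2=0$ would force $Q'(\beta)=0$.

For comparison, take binary loss and let $V(t)=\sum_{i\le n}L_i\mathbb 1\{U_i\le t\}$. Conformal selection with the clipped score compares $\{1+V(t)\}/(n+1)$ with $q$ times the fraction of test observations in $\{U\le t\}$. With an unlimited test batch this fraction is $t$, which gives

$$
\hat t_{\mathrm{CS}}=\sup\{t\in[0,1]:1+V(t)\le q(n+1)t\},\qquad\sup\emptyset=0.
$$

**Theorem 4** (*Power regret*). Under Assumption 1, as $n\to\infty$:

(a) Algorithm 2 satisfies $n\,\mathrm{Reg}\to C^*$.

(b) Algorithm 1 satisfies $\mathrm{Reg}=O(1/n)$.

(c) Under binary loss, $\displaystyle\liminf_n n\,\mathrm{Reg}(\hat t_{\mathrm{CS}})\ge\frac{1-q\beta}{1-q}\,C^*>C^*$.

To show that $C^*$ cannot be improved, we perturb $P$. Let $\chi:[0,1]\to[0,1]$ be nonzero and continuously differentiable, with compact support in $(0,\beta)$. For $|\theta|<1$, define

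$$
dP_\theta=(1+\theta\psi)\,dP,\qquad \psi=(L-q_\chi)\chi(U),\qquad q_\chi=\frac{\mathbb E[L\chi(U)]}{\mathbb E\chi(U)}.
$$

Let $\mathrm{Reg}_\theta$ be the regret under $P_\theta$, relative to the oracle cutoff for $P_\theta$.

**Theorem 5** (*Local minimax optimality*). Under Assumption 1, let $\hat t_n$ be any calibration-only cutoffs that satisfy $\mathrm{SDR}\le q$ for all $m$ under these perturbations. Then

$$
\sup_{\chi,\ A>0}\ \liminf_{n\to\infty}\ \sup_{|\theta|\le A/\sqrt n}n\,\mathrm{Reg}_\theta(\hat t_n)\ \ge\ C^*,
$$

and Algorithm 2 attains equality.

Suppose further that $L=\mathbb 1\{Y\notin\mathcal R_1\}$ and $\mathbb E[L\mid X]=r(U)$, where $r$ has a positive continuous derivative on $(0,1)$. Then the lower bound holds even for calibration-only rules that choose an arbitrary region of the covariate space.

**Example.** Let $Y=\varepsilon-X$ with $X,\varepsilon$ independent and uniform on $(0,1)$. Take $Z=-X$, $\mathcal R_1=[0,\infty)$, $L=\mathbb 1\{Y<0\}$ and $q<1/2$. Then $Q(t)=t/2$, $H(t)=2t-t^2$, $\beta=2q$ and $D(t)=(t-\beta)^2$. The optimal constant is $C^*=2(1-q)$, while the constant for conformal selection is at least $2(1-2q^2)$.

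## 5 Discussion

Finite-sample SDR control does not require access to the test batch or a multiple-testing step. A single cutoff from held-out losses is enough, and at a regular risk–power curve its unavoidable cost is $C^*/n$.

The results have several limits. The guarantees are in expectation, and average over any randomization in the algorithms. The score is fixed, so the cost of learning it is not included. Targets given only for the test observations are not covered. Finally, Theorem 5 concerns calibration-only rules. A procedure that uses unlabeled covariates more efficiently than conformal selection does might have a smaller constant.

## A Technical Proofs

### A.1 Proof of Theorem 1

For integers $v\ge1$ and real $u\ge0$, let

$$\varphi_v(u)=1-(1-u)_+^v,\qquad \varphi_v'(u)=v(1-u)^{v-1}\mathbb 1\{u<1\},$$

and let $\varphi_0=\varphi_0'=0$. For integers $s\ge1$ let $\zeta_s\sim\mathrm{Beta}(1,s)$, and let $\zeta_0=1$. For $\rho\ge0$, define

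$$
f(v,s,\rho)=\mathbb E\varphi_v(\rho\zeta_s)=\int_0^1\rho\,\varphi_v'(\rho x)(1-x)^s\,dx.\tag{6}
$$

The function $f$ takes values in $[0,1]$ and is nondecreasing in $\rho$. For $v\ge1$ we have $f(v,s,1)=v/(v+s)$. For $\rho\le1$, it is the expected false discovery proportion of $v$ false and $s$ true selections when each false one is kept with probability $\rho$.

**Lemma 1.** Let $d=\mathbb E[\rho\zeta_s\,\varphi_v'(\rho\zeta_s)]\ge0$. Then:

(a) $f(v,s,(1+x)\rho)\le f(v,s,\rho)+xd$ for $x\ge-1$.

(b) $v\{f(v,s,\rho)-f(v-1,s,\rho)\}\ge d$ for $v\ge1$.

(c) $s\{f(v,s-1,\rho)-f(v,s,\rho)\}=d$ for $s\ge1$.

(d) $f(v,s,\rho)\le\dfrac{\rho v}{s+1}\{1-f(v-1,s+1,\rho)\}$ for $v\ge1$.

*Proof.* Part (a) holds because $\varphi_v$ is concave with supergradient $\varphi_v'$. Part (b) follows from $u\varphi_v'(u)\le v\{\varphi_v(u)-\varphi_{v-1}(u)\}$, which is an equality for $u<1$ and is trivial otherwise.

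By (6), the left side of (c) equals $\int_0^1\rho x\,\varphi_v'(\rho x)\,s(1-x)^{s-1}dx=d$. For (d), (6) gives $f(v,s,\rho)=\rho\,\mathbb E\varphi_v'(\rho\zeta_{s+1})/(s+1)$, and $\varphi_v'\le v(1-\varphi_{v-1})$. ∎

Consider a fixed list of $n+m$ items, each *bad* or *good*. A uniformly random $n$-subset forms the calibration set, and the others are test items. First reveal the number of bad calibration items. Then remove items one at a time, revealing whether each was a calibration item. The choice of the next item may depend on the list and on everything revealed so far.

Among the remaining items, let $V$ and $S$ count the bad and good calibration items, and let $v$ and $s$ count the bad and good test items. Put

$$
\kappa=\frac q{1-q},\qquad \rho=\frac{\kappa S}{V+1},\qquad \Lambda=f(v,s,\rho).
$$

**Lemma 2.** Along the removal process, $\Lambda$ is a supermartingale whose initial expectation is at most $q$.

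*Proof.* Given what has been revealed, the calibration items form a uniform $V$-subset of the remaining bad items and a uniform $S$-subset of the remaining good items. If $v=0$ or $S=0$, then $\Lambda$ is zero and stays zero. Assume therefore that $v,S\ge1$. Terms with coefficient zero are omitted below.

If a bad item is removed, the expected increment of $\Lambda$, multiplied by $V+v$, is

$$
V\{f(v,s,(1+1/V)\rho)-\Lambda\}+v\{f(v-1,s,\rho)-\Lambda\}\le d-d=0,
$$

by Lemma 1(a) and (b). If a good item is removed, the expected increment, multiplied by $S+s$, is

$$
S\{f(v,s,(1-1/S)\rho)-\Lambda\}+s\{f(v,s-1,\rho)-\Lambda\}\le-d+d=0,
$$

by Lemma 1(a) and (c). This proves the supermartingale property.

Initially, $V$ is hypergeometric and determines $S$, $v$ and $s$. Let $p_V$ be its probability mass function, and let $\Lambda_V$ be the corresponding initial value. Increasing $V$ by one changes $(S,v,s)$ to $(S-1,v-1,s+1)$ and decreases $\rho$. If $v,S\ge1$, then

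$$\frac{p_{V+1}}{p_V}=\frac{vS}{(V+1)(s+1)}.$$

Lemma 1(d) and monotonicity in $\rho$ therefore give

$$
p_V\Lambda_V\le\kappa\,p_{V+1}\{1-f(v-1,s+1,\rho)\}\le\kappa\,p_{V+1}(1-\Lambda_{V+1}).
$$

In all other cases $\Lambda_V=0$. Summing over $V$ yields $\mathbb E\Lambda\le\kappa(1-\mathbb E\Lambda)$, that is, $\mathbb E\Lambda\le q$. ∎

*Proof of Theorem 1.* Round the test losses too, using independent coins. The pairs $(Z_i,B_i)$ are exchangeable. The selection does not use the test coins, so its SDR is the same for the losses $B$ as for $L$. It suffices to treat binary loss.

A uniformly random permutation of the observations preserves their law. We may therefore condition on the list of values and let the calibration set be a uniform $n$-subset. Call an item bad if its loss is one. We run the removal process in two phases.

*Phase 1.* While items remain and $V+1>q(V+S)$, remove all items with the lowest remaining score, one at a time. If the list is exhausted, nothing is selected and $\bar L(\widehat T)=0$. Otherwise the remaining calibration items are exactly those with score at least $\widehat Z$, and every selected test item remains. The stopping inequality can be rewritten as

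$$V+1\le\kappa(S-1).$$

*Phase 2.* Remove good items in nondecreasing order of score until one of them is a calibration item. This reduces $S$ by one and leaves $V$ unchanged, so now $\rho\ge1$.

At this time every selected bad test item still remains. Every remaining good test item has a score at least that of the last item removed, so it is selected. Hence $\bar L(\widehat T)=0$ if $v=0$, and otherwise

$$
\bar L(\widehat T)\le\frac v{v+s}=f(v,s,1)\le f(v,s,\rho)=\Lambda.
$$

The process ends at a bounded stopping time. Optional stopping and Lemma 2 give $\mathrm{SDR}\le q$.

For rule (4), run only Phase 1, and stop as soon as $V+1\le q(V+S+1)$. This condition is equivalent to $\rho\ge1$, and the remaining test items are exactly the selected ones. The same bound follows. ∎

*Proof of Corollary 1.* Let $m\to\infty$ in (1) to obtain $\mathbb EQ(\widehat T)\le q$. Given $\widehat T$ and all selection indicators, each selected loss has mean $Q(\widehat T)$. The SDR at the random time is therefore at most $\mathbb EQ(\widehat T)$. ∎

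### A.2 Proof of Theorem 2

Take $Z=-U$ with $U$ uniform, and let $\hat t$ be the cutoff on the $U$ scale. By (1), it suffices to bound $\mathbb EQ(\hat t)$ from below.

(a) Fix $\delta'>\delta$, let $q\downarrow0$, and take $n=\lceil2\delta'/q\rceil$. Let $L=0$ when $U\le1/2$, and let $L\sim\mathrm{Bernoulli}(\sqrt q)$ when $U>1/2$. Then $Q(t)=\sqrt q\,(t-1/2)_+/t$ is nondecreasing.

Let $\tau$ be the smallest $U_i$ with $L_i=1$, or $\tau=1$ if there is none. For $0\le x<1/2$ we have $\mathbb P(\tau>1/2+x)=(1-\sqrt q\,x)^n$. Since $n\sqrt q\to\infty$, the variable $n\sqrt q\,(\tau-1/2)$ converges in law to a standard exponential.

With probability tending to one, more than $\delta/q$ calibration observations have $U_i\le1/2$. The last calibration observation before $\tau$ is then feasible in (2). The largest uniform spacing is $O_p(\log n/n)$, so $\hat t\ge\tau-O_p(\log n/n)$. Because $\sqrt q\log n\to0$, Fatou's lemma gives $\liminf n\,\mathbb EQ(\hat t)\ge2$. Now use $nq\to2\delta'$ and let $\delta'\downarrow\delta$.

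(b) Let $b=\sqrt{2q(1-q)}$ and let $n$ be large. Set $L=q-3\delta_n/n$ when $U\le1/2$, and let $L\sim\mathrm{Bernoulli}(q+b/\sqrt n)$ when $U>1/2$. For every $t>0$,

$$
Q(t)-q\ge-\frac{3\delta_n}n+\frac b{\sqrt n}\Big(1-\frac1{2t}\Big)_+ .
$$

Except with exponentially small probability, at least $n/3$ calibration observations have $U_i\le1/2$. The feasible set in (2) is then nonempty, so $\hat t>0$.

The sum $\sum_{i\le n}(L_i-q)$ has mean $(b/2+o(1))\sqrt n$ and variance $(b^2/4+o(1))n$. By the central limit theorem, it is at most $-\delta_n$ with probability tending to $\Phi(-1)$. On that event $\hat t=\max_iU_i$, which tends to one. Hence $\liminf\sqrt n\{\mathbb EQ(\hat t)-q\}\ge\Phi(-1)\,b/2$. ∎

### A.3 Proof of Theorem 3

**Lemma 3** (*Leave-one-out transfer*). Let $\omega_i$ be a measure on regions that depends only on $\mathcal D_{-i}$ and has bounded mass. Under exchangeability,

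$$
\mathbb E\int\mathbb 1\{Z_i\in T\}\,\bar L(T)\,\omega_i(dT)\le\mathbb E\int\mathbb 1\{Z_i\in T\}\,L_i\,\omega_i(dT).
$$

For i.i.d. data, equality holds with $Q(T)$ in place of $\bar L(T)$.

*Proof.* Condition on $\mathcal D_{-i}$ and fix $T$. Observations $i,n+1,\dots,n+m$ remain exchangeable. Put $e_l=\mathbb 1\{Z_l\in T\}$ and $N=e_i+\sum_je_{n+j}$. Then

$$
e_i\bar L(T)=\sum_j\frac{e_i\,e_{n+j}\,L_{n+j}}{1\vee(N-1)}.
$$

Swapping $i$ and $n+j$ replaces $L_{n+j}$ by $L_i$ in the $j$th term and preserves its expectation. The resulting sum is at most $e_iL_i$. For i.i.d. data, $\mathbb E[e_i]\,Q(T)=\mathbb E[e_iL_i]$. ∎

*Proof of Theorem 3.* The factor $c_i$ depends only on $\mathcal D_{-i}$, and $c_i\le q/(q\vee\Psi(\mathcal D))$. Apply Lemma 3 with $\omega_i=c_iw_{\mathcal D_{-i}}$ and sum over $i$:

$$
\mathrm{SDR}\le\mathbb E\int\bar L\,d\nu\le\mathbb E\sum_ic_iL_ia_i(\mathcal D)\le q.\qquad∎
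$$

### A.4 Proofs for power optimality

**The perturbed laws.** We keep $U=F(Z)$ as defined under $P$. Let $Q_\theta(t)$ and $H_\theta(t)$ be the risk and power of $\{U\le t\}$ under $P_\theta$. Since $|\psi|\le1$, they converge uniformly to $Q$ and $H$ as $\theta\to0$. Put

$$
g_\theta(t)=\mathbb E_\theta[(L-q)\mathbb 1\{U\le t\}],\qquad g=g_0,\qquad b=\mathbb E[L\psi],\qquad b_1=\mathbb E[\psi\mathbb 1\{Y\in\mathcal R_1\}].
$$

Note that $g'(\beta)=\beta Q'(\beta)>0$. Since $\mathbb E\psi=0$, for $t$ to the right of the support of $\chi$ we have

$$
P_\theta(U\le t)=t,\qquad g_\theta(t)=g(t)+\theta b,\qquad H_\theta(t)=\frac{\gamma H(t)+\theta b_1}{\gamma+\theta b_1}.
$$

For small $\theta$, the oracle cutoff $\beta_\theta$ is therefore the root of $g(t)+\theta b=0$ near $\beta$. Its derivative at $\theta=0$ is $-b/g'(\beta)$.

Define $\lambda_\theta\ge0$ and $D_\theta$ as in Assumption 1. Then (5) holds under $P_\theta$, and $D_\theta(\beta_\theta)=D_\theta'(\beta_\theta)=0$. Moreover, $D_\theta\to D$ uniformly on $[0,1]$, and $D_\theta''\to D''$ uniformly near $\beta$.

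We prove Lemmas 4 and 5 and Theorem 4(a) under $P_{\theta_n}$ for an arbitrary sequence $\theta_n\to0$, and drop the subscript. Throughout, $n$ is large and the positive constants $c,C$ do not depend on $n$. We write $\tilde O(x)$ for a quantity bounded by $Cx(\log n)^C$.

Let $N(t)=\sum_{i\le n}\mathbb 1\{U_i\le t\}$ and $W(t)=\sum_{i\le n}(L_i-q)\mathbb 1\{U_i\le t\}$. Let $U_{(1)}<\dots<U_{(n)}$ be the order statistics. The region $T(y)$ has cutoff $t(y)=U_{(k(y)+1)}$.

**Lemma 4** (*Localization*). There is an event $\Omega_n$ of probability at least $1-n^{-3}$ on which, for all $|y|\le4M$,

$$
|t(y)-\beta|\le C\sqrt{\frac{\log n}n},\qquad t(y)-\beta=-\frac{W(\beta)}{n\,g'(\beta)}+O(n^{-2/3}),\tag{7}
$$

$$
cn\le k(y)\le(1-c)n,\qquad k(y+1)-k(y)\le C\log n.\tag{8}
$$

If a cutoff $\hat t$ satisfies (7) outside an event of probability $o(1/n)$, then $n\,\mathbb ED(\hat t)\to C^*$.

*Proof.* Apply Bernstein's inequality to all intervals whose endpoints are multiples of $1/n$, and take a union bound. Each grid cell then holds $O(\log n)$ observations, so the bound extends to all intervals. Thus, on an event $\Omega_n$ of the stated probability, for all $t<u$,

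$$
\big|W(u)-W(t)-n\{g(u)-g(t)\}\big|+\big|N(u)-N(t)-n\mathbb P(t<U\le u)\big|\le C\Big\{\sqrt{n(u-t)\log n}+\log n\Big\}.\tag{9}
$$

By Assumption 1 and continuity of $g$,

$$g(u)-g(t)\ge c(u-t)\quad\text{for all $t$ near $\beta$ and all }u\in(t,1].\tag{10}$$

Let $r_n=C'\sqrt{\log n/n}$ with $C'$ large. By (9) and (10), $W(\beta-r_n)<-4M$, and $W(u)>4M+1$ for all $u\ge\beta+r_n$. Hence $t(y)=\sup\{t:W(t)\le y\}$ is within $r_n$ of $\beta$ for $-4M\le y\le4M+1$. This proves the first claims in (7) and (8).

Next, $W(t(y))\in(y,y+1]$, so $W(t(y+1))-W(t(y))\le2$. By (9) and (10), $t(y+1)-t(y)=O(\log n/n)$. The second claim in (8) then follows from (9).

Applying (9) between $\beta$ and $t(y)$ gives

$$ng(t(y))=W(t(y))-W(\beta)+\tilde O(n^{1/4})=-W(\beta)+O(M).$$

A Taylor expansion of $g$ completes the proof of (7).

Finally, $W(\beta)$ is a centered sum with $\mathbb EW(\beta)^2=n\{\beta\sigma^2+o(1)\}$ and $\mathbb EW(\beta)^4=O(n^2)$. The function $D$ is bounded, and $D(t)=\{D''(\beta)/2+o(1)\}(t-\beta)^2$ uniformly for $|t-\beta|\le Cr_n$. The exceptional event is therefore negligible, and

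$$n\,\mathbb ED(\hat t)\to\frac{D''(\beta)\,\beta\sigma^2}{2g'(\beta)^2}=C^*.\qquad∎$$

**Lemma 5** (*Cancellation of the bias*). On $\Omega_n$, let $\widetilde{\mathcal D}$ be any set obtained from the calibration set by replacing at most one observation. Uniformly over such sets, $\max_i|\hat\delta(\widetilde{\mathcal D}_{-i})|=\tilde O(1)$, and

$$
\sum_ia_i(\widetilde{\mathcal D})=1+\tilde O(n^{-4/3}),\qquad\Psi(\widetilde{\mathcal D})=q+\tilde O(n^{-4/3}).
$$

*Proof.* The argument is deterministic. We index observations by rank, and use primes for quantities computed after deleting the observation of rank $i$.

*Step 1: the effect of a deletion.* For any data set, $W_j'=W_j$ if $j<i$, and $W_j'=W_{j+1}-\xi_i$ if $j\ge i-1$. Hence

$$k(y-1)-1\le k'(y)\le k(y+1).$$

It follows that (8) holds on $|y|\le3M$, with new constants, for every set within three insertions or deletions of the calibration set. From now on, unprimed quantities refer to $\widetilde{\mathcal D}$.

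For $|y|\le2M$, the formula for $W'$ shows that

$$
Z_{(i)}\in T'(y)\iff k'(y)\ge i-1\iff k(y+\xi_i)\ge i.\tag{11}
$$

In that case $k'(y)=k(y+\xi_i)-1$ and $T'(y)=T(y+\xi_i)$. If instead $k(y+1)<i$, then $k'(y)=k(y)$.

*Step 2: stability of the adjustment.* Write $\delta=\hat\delta(\widetilde{\mathcal D})$ and $\delta_i=\hat\delta(\widetilde{\mathcal D}_{-i})$. We claim that

$$\delta=\tilde O(1),\qquad\delta_i-\delta=\tilde O(1/M).\tag{12}$$

The first term of (3) is minus the average over $[-M,M]$ of $e(y)=y-W_{k(y)}\in[0,1)$. By Step 1, $e'(y)=e(y+\xi_i)$ when $k(y-1)\ge i$, and $e'(y)=e(y)$ when $k(y+1)<i$. Since $k$ is monotone, these cases describe two intervals that miss a set of length at most $2$. The first term thus changes by $O(1/M)$.

For the second term, (8) gives $\hat v(M)-\hat v(-M)=\tilde O(M/n)$. A deletion changes $k(0)$ by $\tilde O(1)$ and $\hat v(\pm M)$ by $\tilde O(1/n)$. The second term is therefore $\tilde O(1)$ and changes by $\tilde O(1/M)$. This proves (12).

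*Step 3: expansion of the weights.* Let $h_i(y)=\mathbb 1\{i\le k(y)\}/(k(y)+1)$. By (11),

$$
a_i=\frac1{2M}\int_{-M+\xi_i-\delta_i}^{M+\xi_i-\delta_i}h_i(y)\,dy.
$$

By (8), for any interval of length $l$ in $[-3M,3M]$, the oscillations of $h_1,\dots,h_n$ on that interval sum to $\tilde O((1+l)/n)$.

Split each integral into the part over $[-M,M]$ and two end pieces, each of length $\tilde O(1)$. Replacing $h_i$ by $h_i(\pm M)$ on the end pieces causes a total error of $\tilde O(1/(nM))$. Replacing $\delta_i$ by $\delta$ afterwards costs the same order, by (12) and $\sum_i|h_i(M)-h_i(-M)|=\tilde O(M/n)$. Thus, for any numbers $|x_i|\le1$,

$$
\sum_ix_ia_i=\frac1{2M}\int_{-M}^M\sum_ix_ih_i(y)\,dy+\frac1{2M}\sum_ix_i(\xi_i-\delta)\{h_i(M)-h_i(-M)\}+\tilde O(n^{-4/3}).\tag{13}
$$

*Step 4: cancellation.* Let $K=k(0)$. For $|y|\le M$, we have $1/(k(y)+1)=1/K+\tilde O(n^{-5/3})$ and $W_{k(y)}=y+O(1)$. Consequently,

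$$
\sum_ih_i(y)=1-\frac1K+\tilde O(n^{-5/3}),\qquad
\sum_i\xi_ih_i(y)=\frac{W_{k(y)}}K+\tilde O(n^{-4/3}),\qquad
\sum_i\xi_i^2h_i(y)=\hat v(y)+O(1/n).
$$

In particular,

$$\frac1{2M}\sum_i\xi_i\{h_i(M)-h_i(-M)\}=\frac1K+\tilde O(n^{-4/3}).$$

Taking $x_i=1$ in (13) gives $\sum_ia_i=(1-1/K)+1/K+\tilde O(n^{-4/3})$. Taking $x_i=\xi_i$ gives

$$
\sum_i\xi_ia_i=\frac1{2MK}\int_{-M}^MW_{k(y)}\,dy+\frac{\hat v(M)-\hat v(-M)}{2M}-\frac\delta K+\tilde O(n^{-4/3}).
$$

The three main terms cancel by (3). Since $\Psi=q\sum_ia_i+\sum_i\xi_ia_i$, the lemma follows. ∎

*Proof of Theorem 4(a).* On $\Omega_n$, Lemma 5 gives $\min_ic_i=1-\tilde O(n^{-4/3})$. Therefore

$$|\nu|=1+\tilde O(n^{-4/3}),\qquad\sum_ic_iL_ia_i=q+\tilde O(n^{-4/3}).$$

Off $\Omega_n$ we still have $|\nu|\le n$. The equality in Lemma 3 now gives

$$
\mathbb EQ(\hat t)\ge\mathbb E\int Q\,d\nu-\mathbb E(|\nu|-1)_+=q-\tilde O(n^{-4/3}).
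$$

Theorem 3 gives $\mathbb EQ(\hat t)\le q$, so the second term in (5) is $o(1/n)$.

On $\Omega_n$, (11) and (12) show that $\nu$ is supported on the regions $T(y)$ with $|y|\le2M$. The empty region is drawn with probability $\tilde O(n^{-4/3})$. Lemma 4 therefore gives $n\,\mathbb ED(\hat t)\to C^*$. ∎

*Proof of Theorem 4(b).* Rounding leaves $Q$ and $H$ unchanged, so assume that the loss is binary. On $\Omega_n$ the cutoff is $\hat t=U_{(k(-1))}$, which equals $t(-1)-O(\log n/n)$ by (9). Lemma 4 gives $\mathbb ED(\hat t)=O(1/n)$. By (5), it remains to show that $\mathbb EQ(\hat t)=q+O(1/n)$.

Apply the equality in Lemma 3, with $\omega_i$ placing mass $1/(k'(0)+1)$ on the region $T'(0)$ computed from $\mathcal D_{-i}$. On $\Omega_n$, (11) shows that the observation of rank $i$ contributes mass $\mathbb 1\{i\le k(\xi_i)\}/k(\xi_i)$ at $T(\xi_i)$.

Here $\xi_i\in\{-q,1-q\}$. For $|y|\le1$, the fraction of losses equal to one among the first $k(y)$ is $q+O(1/n)$. The total mass is thus $1+O(1/n)$, and the mass from losses equal to one is $q+O(1/n)$. All this mass lies on cutoffs in $J=[\hat t,t(1)]$. Since $Q$ is Lipschitz near $\beta$,

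$$
|\mathbb EQ(\hat t)-q|\le C/n+C\int_0^1\mathbb P(t\in J,\ \Omega_n)\,dt.
$$

Only values with $|t-\beta|\le Cr_n$ contribute. If $\hat t\le t<t(1)$, then $\inf_{u\ge t}W(u)\in(-2,1]$.

Condition on the observations with $U_i>t$. They determine $N(t)$ and $\Delta=\inf_{u\ge t}\{W(u)-W(t)\}$. On $\Omega_n$, (9) and (10) give $N(t)\ge cn$ and $|\Delta|\le C\log n$. The conditional law of $W(t)+qN(t)$ is $\mathrm{Bin}(N(t),Q(t))$. For $t$ to lie in $J$, this variable must fall in a specified interval of length $3$ within $C\log n$ of $qN(t)$.

Stirling's formula and Pinsker's inequality give

$$\mathbb P\{\mathrm{Bin}(N,p)=j\}\le CN^{-1/2}e^{-(j-Np)^2/N},$$

uniformly for $p$ near $q$. Since $|Q(t)-q|\ge c|t-\beta|$, we obtain

$$\mathbb P(t\in J,\ \Omega_n)\le Cn^{-1/2}e^{-cn(t-\beta)^2}.$$

Its integral is $O(1/n)$, as required. ∎

*Proof of Theorem 4(c).* We first recall the usual validity argument. Add an independent observation $n+1$. Let $V^+(t)$ be the analogue of $V(t)$ for all $n+1$ observations, and let $t^+=\sup\{t\in[0,1]:V^+(t)\le q(n+1)t\}$. On the event $\{L_{n+1}=1,\ U_{n+1}<\hat t_{\mathrm{CS}}\}$ we have $\hat t_{\mathrm{CS}}=t^+$. Since $t^+$ is symmetric in the observations,

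$$
\mathbb EQ(\hat t_{\mathrm{CS}})\le\mathbb E\frac{L_{n+1}\mathbb 1\{U_{n+1}<t^+\}}{t^+}=\mathbb E\frac{\sum_{i\le n+1}L_i\mathbb 1\{U_i<t^+\}}{(n+1)t^+}\le q.
$$

By (5), $\mathrm{Reg}(\hat t_{\mathrm{CS}})\ge\mathbb ED(\hat t_{\mathrm{CS}})$.

The process $V(t)-qnt=W(t)+q\{N(t)-nt\}$ has mean $ng(t)$ and satisfies the same deviation bound as $W$ in (9). As in Lemma 4, on $\Omega_n$ the cutoff $\hat t_{\mathrm{CS}}$ is within $Cr_n$ of $\beta$, and the process is $O(1)$ there. Hence (7) holds for $\hat t_{\mathrm{CS}}$, with $V(\beta)-qn\beta$ in place of $W(\beta)$. This variable has variance $nq\beta(1-q\beta)$, in place of $n\beta\sigma^2=n\beta q(1-q)$. Therefore

$$n\,\mathbb ED(\hat t_{\mathrm{CS}})\to\frac{1-q\beta}{1-q}\,C^*.\qquad∎$$

*Proof of Theorem 5.* We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) in the following form. Suppose that $(P_\theta)$ is differentiable in quadratic mean at $0$ with information $\mathcal I>0$, and that $\beta_\theta$ has derivative $\dot\beta$ there. Then any estimators $\hat t_n$ satisfy, for every $K>0$,

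$$
\sup_A\ \liminf_n\ \sup_{|\theta|\le A/\sqrt n}\mathbb E_\theta\big[n(\hat t_n-\beta_\theta)^2\wedge K\big]\ge\mathbb E[G^2\wedge K],\qquad G\sim N(0,\dot\beta^2/\mathcal I).
$$

Randomized estimators are included by appending a uniform variable to each observation.

Our family has the bounded score function $\psi$, so it is differentiable in quadratic mean. We have $\dot\beta=-b/g'(\beta)$, and

$$\mathcal I=\mathbb E[(L-q_\chi)^2\chi(U)^2]\le\mathbb E[(L-q_\chi)^2\chi(U)]=b.$$

Hence $\dot\beta^2/\mathcal I\ge b/g'(\beta)^2$. As $\chi\uparrow\mathbb 1_{(0,\beta)}$, both $b$ and $\mathcal I$ tend to $\beta\sigma^2>0$.

Fix a small $\epsilon>0$. By Assumption 1 and the convergence of $D_\theta$, there is $\eta>0$ such that, for all small $\theta$ and all $t\in[0,1]$,

$$D_\theta(t)\ge\{D''(\beta)/2-\epsilon\}\,\{(t-\beta_\theta)^2\wedge\eta\}.$$

Validity for all $m$ means $\mathbb E_\theta Q_\theta(\hat t_n)\le q$. By (5), once $n\eta\ge K$,

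$$
n\,\mathrm{Reg}_\theta(\hat t_n)\ge\{D''(\beta)/2-\epsilon\}\,\mathbb E_\theta\big[n(\hat t_n-\beta_\theta)^2\wedge K\big].
$$

Apply the minimax theorem. Then let $K\to\infty$, $\epsilon\to0$ and $\chi\uparrow\mathbb 1_{(0,\beta)}$, in that order. This gives the lower bound $D''(\beta)\beta\sigma^2/\{2g'(\beta)^2\}=C^*$. Theorem 4(a) was proved along every sequence $\theta_n\to0$, so Algorithm 2 attains it.

For the last assertion, let $E$ be any region of the covariate space. Under $P_\theta$, the probabilities of $\{X\in E,L=1\}$ and $\{X\in E,L=0\}$ are the $P$-integrals over $\{X\in E\}$ of

$$r(U)\{1+\theta(1-q_\chi)\chi(U)\}\qquad\text{and}\qquad\{1-r(U)\}\{1-\theta q_\chi\chi(U)\},$$

respectively. For small $\theta$, the first function is increasing in $U$ and the second is decreasing. The region $\{U\le P(X\in E)\}$ therefore has no larger risk and no smaller power than $E$, simultaneously for all small $\theta$. This replacement does not depend on $\theta$, and the lower bound used validity only for small $\theta$. Applying that bound to the resulting cutoff completes the proof. ∎
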